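\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Limits of learning magnetic moment interactions in high entropy alloys with environment-dependent means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
Gaussian graphical models with graph constraints have been proposed for learning magnetic interactions from one supercell of a high entropy alloy (HEA). They assume that the mean moment of an atom depends only on its own type. This article determines what is lost when the mean is instead an unknown function of the chemical environment, with sensitivity $O(e^{-\gamma r})$ to atoms beyond distance $r$. We take $q$ elements placed independently and uniformly on a close-packed supercell of $p$ atoms, and a uniformly diagonally dominant inverse covariance matrix. If the cell grows in all three directions, the minimax error for the interaction coefficients deteriorates from $p^{-1/2}$ to
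\[
\exp\Big\{-2\gamma\Big(\frac{3\log p}{2\sqrt2\,\pi\log q}\Big)^{1/3}\Big\},
\]
up to a factor of order $(\log p)^{2/3}$. The lower bound comes from means that use chemical disorder as a source of random numbers to imitate the original model. The slow rate persists locally when all coefficients are smaller in absolute value than a critical value, whereas a polynomial rate is attainable when all of them exceed that value. We also find the exact order of the error for such cells under power-law decay, and for needle-shaped cells under exponential decay.
\end{abstract}

\section{Introduction}

In a high entropy alloy (HEA), several elements share the sites of one crystal in nearly equal proportions. The chemical surroundings change from atom to atom, and so do the atomic magnetic moments. \citet{Liu2021} proposed to describe the moments in one supercell by a conditional autoregressive (CAR) model \citep{Besag1974} whose inverse covariance matrix is constrained by the neighbor graph and the atom types. Their method, CARGO, returns a coefficient $\beta_{ab}$ for each pair of elements, which is read as a magnetic interaction. The number of parameters does not grow with the number $p$ of atoms, so one supercell can determine the coefficients with error of order $p^{-1/2}$.

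This accuracy rests on the assumption that the mean moment of an atom is fixed by its own type. Yet the dependence of moments on the local environment is the stated motivation for CARGO. Electronic structure theory suggests a weaker property, called nearsightedness: changes beyond distance $r$ have an effect on a local quantity that decays with $r$, exponentially or as a power depending on the system \citep{ProdanKohn2005,ChenOrtner2016}. We ask how much of the accuracy can be kept, by any method, if the mean is only known to be nearsighted.

Separating interactions from contextual effects is an old difficulty in econometrics \citep{Manski1993,Bramoulle2009}, where \citet{Leung2022} uses an averaged form of nearsightedness to estimate treatment effects. The closest minimax results concern a noise variance in the presence of an unknown mean. For univariate regression with an $\alpha$-H\"older mean, \citet{Wang2008} treat fixed designs, and \citet{Shen2020} show that the optimal error under random design is $n^{-4\alpha/(4\alpha+1)}\vee n^{-1/2}$. Recent work on random designs includes \citet{Aronow2026} and \citet{Dobriban2026}. For means that are merely bounded, \citet{Kotekal2024} obtains the error $\log\log n/\log n$. These results concern one variance and independent observations. In an alloy, the covariates are overlapping views of a single random arrangement. The covariance matrix to be imitated is dense and depends on that arrangement, and the mean must respect the symmetry of the crystal.

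In this article, we determine the minimax error for random equiatomic alloys with $q$ elements and coefficients $|\beta_{ab}|\le\lambda<1/12$. Table~\ref{tab:rates} lists the rates, proved in Theorem~\ref{thm:main}, where
\begin{equation}\label{eq:rp}
v=\frac{4\sqrt2\,\pi}{3},\qquad r_p=\Big(\frac{2\log p}{v\log q}\Big)^{1/3},\qquad h=2\sqrt6\,\log q .
\end{equation}
In a three-dimensional cell, no estimator converges uniformly at any power of $p$, however large the fixed decay rate $\gamma$ is. We also find a transition caused by the correlation of the noise (Theorem~\ref{thm:transition}). In Setting S1 there is a critical value $\lambda_\gamma<1/12$ such that the slow rate holds locally when all $|\beta_{ab}|<\lambda_\gamma$, while a polynomial rate is possible when all $\beta_{ab}>\lambda_\gamma$. We are not aware of earlier minimax results for this problem.

\begin{table}[htbp]
\centering
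\caption{Minimax rates. The error has exact order $\delta_p$ in S2 and S3. In S1 it lies between constant multiples of $\delta_p$ and $r_p^2\delta_p$.}\label{tab:rates}
\begin{tabular}{llll}
\toprule
Setting & Supercell & Sensitivity of the mean & $\delta_p$\\
\midrule
S1 & bulk & $e^{-\gamma r}$ & $r_p^{-2}e^{-2\gamma r_p}$\\
S2 & bulk & $(1+r)^{-\alpha}$ & $(\log p)^{-1-2\alpha/3}\log\log p$\\
S3 & needle & $e^{-\gamma r}$ & $p^{-\min\{1/2,\;4\gamma/(4\gamma+h)\}}$\\
\bottomrule
\end{tabular}
\end{table}

The mechanism is as follows. Slightly beyond radius $r_p$, every atom of a bulk cell typically has a different environment. A fixed function of the environment can then look like independent noise. Passing it through a suitable filter changes one CAR covariance matrix into another. Slightly below radius $r_p$, some environments repeat, and subtracting the moments of the repeated atoms almost removes the mean.

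Several ingredients come from elsewhere. Trading noise for a random mean with matched moments follows \citet{Wang2008}, \citet{Shen2020} and \citet{Kotekal2024}. The exponent in S3 is that of \citet{Shen2020} with $\alpha=\gamma/h$, and the factor $\log\log p/\log p$ in S2 is the one found by \citet{Kotekal2024}. Our use of Gauss quadrature and Hermite moments follows \citet{Lindsay1989}, \citet{WuVerdu2010} and \citet{WuYang2020}. Differencing at matched covariates appears in \citet{Muller2003}, and the radius at which patterns stop repeating is familiar from shotgun assembly \citep{MosselRoss2019,DingLiu2023}. What we add is a local, symmetry-preserving reduction of the dependent problem to an independent one, estimators that attain the resulting bounds to the precision stated above, and the location of the transition.

Section~\ref{sec:cells} describes the supercells and Section~\ref{sec:model} the model. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:upper} constructs the estimators and proves the main theorems. Section~\ref{sec:app} draws consequences for HEA studies, and Section~\ref{sec:disc} discusses what remains open.

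\section{HEA supercells}\label{sec:cells}

Let $\Lambda\subset\R^3$ be the face centered cubic (fcc), hexagonal close packed (hcp) or double hcp crystal, with nearest neighbor distance 1. It consists of triangular layers at spacing $\ell=\sqrt{2/3}$, and we align the first axis with a bond inside a layer. Each atom has 12 neighbors, and there are $\sqrt2$ atoms per unit volume. The lattice $\Gamma$ of translations preserving $\Lambda$ has at most four orbits on $\Lambda$.

A supercell is a quotient $V=\Lambda/\Gamma'$ by a sublattice $\Gamma'\subset\Gamma$, with $p=|V|$ atoms. The distance $d(i,j)$ is the minimum Euclidean distance over all periodic images. (\citealp{Liu2021}, use the original cell and its six adjacent images.) We write
\[
\cN_i=\{j:d(i,j)=1\},\qquad B_r(i)=\{j:d(i,j)\le r\}.
\]
Let $\cG$ be the group of permutations of $V$ induced by isometries of $\Lambda$ whose linear part preserves $\Gamma'$. It contains the translations, and at most 48 of its elements send a given atom to another given atom. We consider two shapes, with $L\to\infty$.

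A \emph{bulk cell} has $\Gamma'=L\Gamma$, so $p$ is of order $L^3$. For a small constant $c$ and $1\le r\le cL$, the metric on a ball of radius $r$ is Euclidean and
\begin{equation}\label{eq:bulk}
|B_r(i)|=vr^3+O(r^2).
\end{equation}
The radius in \eqref{eq:rp} is chosen so that $q^{vr_p^3}=p^2$.

A \emph{needle cell} has $\Gamma'$ generated by $(1,0,0)$, $(0,\sqrt3,0)$ and $(0,0,L\ell)$, with $L$ a multiple of 12, so $p=2L$. The cells of \citet{Liu2021} are the case $L=12$. Up to $O(1)$ atoms, a ball is a stretch of complete layers, and for $1\le r\le cL$,
\begin{equation}\label{eq:needle}
|B_r(i)|=2\sqrt6\,r+O(1),\qquad q^{|B_r(i)|}\asymp e^{hr}.
\end{equation}
The two atoms of a layer have first coordinates $0$ and $1/2$, so the atoms can be labeled by $(n,e)\in\mathbb Z_L\times\mathbb Z_2$. The three periods are orthogonal and have different lengths. Hence every symmetry has a diagonal linear part and acts as $(n,e)\mapsto(\pm n+n_0,e+e_0)$. In particular, an element of $\cG$ other than the identity fixes at most four atoms.

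\section{Model}\label{sec:model}

We keep the covariance structure of CARGO and enlarge its class of means.

Some notation is needed. We write $[q]=\{1,\dots,q\}$ with $q\ge2$, and $\|\cdot\|_2$ for the Euclidean and spectral norms. The squared Hellinger distance is $H^2=\int(\sqrt f-\sqrt g)^2$. It is at most $2$, at most the Kullback--Leibler and $\chi^2$ divergences, and at least the squared total variation distance. It is subadditive over products and does not increase under Markov kernels \citep[see][Section 2.4]{Tsybakov2009}. We also use the Efron--Stein inequality \citep[Theorem 3.1]{BLM2013}: if $F$ is a function of independent variables and $F^{(y)}$ is its value after resampling variable $y$, then $\Var F\le\sum_y\E(F-F^{(y)})_+^2$. Positive constants $c,C$ may change between occurrences. They may depend on the fixed quantities defining the model and on a stated probability level, but not on $p$, the arrangement or the unknown parameters. Throughout, $p$ is sufficiently large.

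\subsection{CAR with a nearsighted mean}

Let $s\in[q]^V$ be the atom type vector and $x\in\R^V$ the moment vector. The parameter $\theta=(k,J)$ consists of a vector $k\in\R^q$ and a symmetric $q\times q$ matrix $J$. It defines $K_\theta(s)=\Sigma_\theta(s)^{-1}$ by
\[
K_\theta(s)_{ij}=\begin{cases}k_{s_i},& j=i,\\ -J_{s_is_j},& j\in\cN_i,\\ 0,&\text{otherwise.}\end{cases}
\]
These are the graph constraints of CARGO, with conditional variances $1/k_a$ and interaction coefficients $\beta_{ab}=J_{ab}/k_a$. For $0<\lambda<1/12$, let
\[
\Theta(\lambda)=\{\theta:\ 1\le k_a\le2,\ |\beta_{ab}|\le\lambda\ \text{ for all }a,b\}.
\]
Gershgorin's theorem gives $(1-12\lambda)I\preceq K_\theta(s)\preceq4I$ on this set.

Fix $A>0$ and a weight $w(r)=e^{\gamma r}$ or $w(r)=(1+r)^\alpha$, with $\gamma,\alpha>0$. Both weights are increasing and satisfy $w(r+r')\le w(r)w(r')$. The class $\cM$ of \emph{nearsighted means} consists of the maps $\mu:[q]^V\to[-A,A]^V$ such that
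\begin{align}
\mu_i(s\circ g)&=\mu_{g(i)}(s)&&\text{for all }g\in\cG,\label{eq:equiv}\\
|\mu_i(s)-\mu_i(s')|&\le A/w(r)&&\text{whenever }r\ge0\text{ and }s=s'\text{ on }B_r(i).\label{eq:near}
\end{align}
Means in $[-A,A]$ that depend only on $s_i$ belong to $\cM$.

Under $P_{\theta,\mu}$, the types $s_i$ are independent and uniform on $[q]$, and
\[
x\mid s\ \sim\ \Nor(\mu(s),\Sigma_\theta(s)).
\]
We observe one pair $(s,x)$. The centered model fitted by CARGO is $P_{\theta,0}$. The minimax error over a parameter set $\Theta$ is
\[
\varepsilon_p(\Theta)=\inf\Big\{\delta:\ \text{some estimator has }\sup_{\theta\in\Theta,\,\mu\in\cM}P_{\theta,\mu}\big(\max_{a,b}|\hat\beta_{ab}-\beta_{ab}|>\delta\big)\le\tfrac14\Big\}.
\]
Estimators may use $\Theta$, $A$ and $w$. Settings S1--S3 and the rates $\delta_p$ are those of Table~\ref{tab:rates}, whose third column is $1/w(r)$.

\subsection{Decay of correlations and the critical value}

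The Neumann series expresses the covariance as a sum over nearest neighbor walks in $V$:
\begin{equation}\label{eq:walk}
\Sigma_\theta(s)_{ij}=\frac1{k_{s_j}}\sum_{n\ge0}\ \sum_{i=i_0,i_1,\dots,i_n=j}\ \prod_{l=1}^n\beta_{s_{i_{l-1}}s_{i_l}}.
\end{equation}
For $i,j\in\Lambda$, let $G_\lambda(i,j)$ be the sum of $\lambda^{\text{length}}$ over all walks from $i$ to $j$ in the infinite crystal. Call $\lambda\in(0,1/12)$ \emph{admissible} if
\[
S_\lambda:=\max_{i\in\Lambda}\sum_{j\in\Lambda}G_\lambda(i,j)\,w(\|j-i\|_2)<\infty.
\]
This says that correlations decay faster than the sensitivity of the mean. Every $\lambda<1/(12w(1))$ is admissible, since $S_\lambda\le\sum_n(12\lambda w(1))^n$. For $w(r)=e^{\gamma r}$, let $\lambda_\gamma$ be the supremum of the admissible values.

\begin{lemma}\label{lem:critical}
For all three crystals,
\[
e^{-\gamma}/12\le\lambda_\gamma\le\{2+8\cosh(\gamma/2)+2\cosh\gamma\}^{-1}<1/12.
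\]
For fcc, $1/\lambda_\gamma=\max_{\|z\|_2=\gamma}\Phi(z)$, where $\Phi(z)=\sum_ue^{z\cdot u}$ and $u$ runs over the 12 bond vectors.
\end{lemma}
\begin{proof}
The lower bound was just noted. At every atom, the first coordinates of the bond vectors are $0$ twice, $\pm1/2$ four times each, and $\pm1$ once each. Therefore
\[
\sum_jG_\lambda(i,j)e^{\gamma(j-i)_1}=\sum_n\lambda^n\{2+8\cosh(\gamma/2)+2\cosh\gamma\}^n,
\]
which gives the upper bound. For fcc, $\sum_jG_\lambda(0,j)e^{z\cdot j}=\sum_n(\lambda\Phi(z))^n$ for every $z$. So admissibility requires $\lambda\Phi<1$ on the sphere of radius $\gamma$. Conversely, that inequality extends to a slightly larger sphere. On the larger sphere there is a finite set of points $z$ with $e^{\gamma\|j\|_2}\le\sum_ze^{z\cdot j}$ for all $j$, and so $S_\lambda<\infty$.
\end{proof}

\section{Lower bound}\label{sec:lower}

In this section, we show that a nearsighted mean can make one parameter look like the centered model at another. Put $c_0=1/(48w(1))$. For $\tau>0$, call $\theta=(k,J)$ a \emph{$\tau$-perturbation} of $\theta^0=(k^0,J^0)$ if
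\[
k_a=k_a^0+\tau,\qquad|J_{ab}-J^0_{ab}|\le c_0\tau\qquad\text{for all }a,b.
\]
The noise is slightly smaller under $\theta$, and the mean will supply the difference.

\subsection{A local factorization of the covariance difference}

A matrix function $M:[q]^V\to\R^{V\times V}$ is \emph{equivariant} if $M_{ij}(s\circ g)=M_{g(i)g(j)}(s)$ for all $g\in\cG$. It has \emph{range} $\rho$ if, in addition, each row $i$ vanishes outside $B_\rho(i)$ and depends only on the types in $B_\rho(i)$. For equivariant $M$, let
\[
|M|=\max_{s,i}\sum_j|M_{ij}(s)|,\qquad \|M\|_w=\inf\sum_nw(\rho_n)|M_n|,
\]
where the infimum is over finite decompositions $M=\sum_nM_n$ with $M_n$ of range $\rho_n$. This adapts the algebras of matrices with off-diagonal decay of \citet{Jaffard1990} so that dependence on $s$ is also controlled. Ranges add under multiplication, so $\|\cdot\|_w$ is a submultiplicative norm on a finite-dimensional algebra. Moreover $|M|\le\|M\|_w$, and $\|M(s)\|_2\le|M|$ if $M(s)$ is symmetric.

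\begin{lemma}\label{lem:factor}
Let $\lambda$ be admissible. There are constants $\tau_0,C_1$ with the following property. If $\theta^0,\theta\in\Theta(\lambda)$ and $\theta$ is a $\tau$-perturbation of $\theta^0$ with $\tau\le\tau_0$, then some equivariant $T$ satisfies
\[
\Sigma_{\theta^0}=\Sigma_\theta+\tau TT^{T},\qquad\|T\|_w\le C_1,\qquad\max_s\|T(s)\|_2\le C_1.
\]
\end{lemma}
\begin{proof}
We first bound $\|\Sigma_\theta\|_w$. Group the walks in \eqref{eq:walk} by their reach $\rho=\max_ld(i,i_l)$. The group with reach $\rho$ defines a matrix function of range $\rho$. There are at most four translation classes of starting points, so
\[
\|\Sigma_\theta\|_w\le4\max_i\sum_{\text{walks from }i}\lambda^{\text{length}}\,w(\text{reach}).
\]
Choose a lift of each walk to $\Lambda$, from a fixed lift of $i$. Distinct walks have distinct lifts, and lifting does not decrease the reach. Cutting the lift at its first farthest point gives
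\begin{equation}\label{eq:sigmaw}
\|\Sigma_\theta\|_w\le4S_\lambda/(1-12\lambda)\qquad\text{for all }\theta\in\Theta(\lambda).
\end{equation}

Write $K_\theta-K_{\theta^0}=\tau E$. Then $\|E-I\|_w\le12c_0w(1)=1/4$. Two applications of the resolvent identity give
\[
\Sigma_{\theta^0}-\Sigma_\theta=\tau\,\Sigma_{\theta^0}(I+D)\Sigma_{\theta^0},\qquad D=E-I-\tau E\Sigma_\theta E.
\]
The matrix $D$ is symmetric, and $\|D\|_w\le1/2$ for small $\tau_0$ by \eqref{eq:sigmaw}. Hence $\sum_n\binom{1/2}{n}D^n$ converges to a symmetric square root of $I+D$ with $\|\cdot\|_w$-norm at most 2. Take $T=\Sigma_{\theta^0}(I+D)^{1/2}$. Both factors are symmetric, so both bounds follow from \eqref{eq:sigmaw}.
\end{proof}

\subsection{Means that imitate interactions}

Let $\nu_m$ be the $m$-point Gauss quadrature rule for $\Nor(0,1)$. It is a symmetric probability measure on $[-2\sqrt m,2\sqrt m]$ whose first $2m-1$ moments are those of $\Nor(0,1)$ \citep[see][]{WuYang2020}. The first bound below is standard, and we include its short proof.

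\begin{lemma}\label{lem:hell}
Let $t>0$, and let $Z\sim\nu_m$ and $W\sim\Nor(0,I_n)$ be independent. Let $P_n$ be the law of $\sqrt tZ\mathbf 1+W$, and let $\bar P_n=\Nor(0,(1+t)I_n)$. For an absolute constant $C$,
\[
H^2(P_1,\bar P_1)\le(6et)^{2m},\qquad H^2(P_n,\bar P_n)\le Cn^2t^2.
\]
\end{lemma}
\begin{proof}
The first bound exceeds 2 if $t>1/(4e)$, so assume $t\le1/(4e)$. Let $\Delta_j$ be the difference of the $j$th moments of $\nu_m$ and $\Nor(0,1)$. Then $\Delta_j=0$ for $j<2m$, and $|\Delta_j|\le(2j)^{j/2}$ otherwise. With $\varphi$ the standard normal density, $\varphi(y-z)/\varphi(y)=\sum_jz^j\mathrm{He}_j(y)/j!$, where the Hermite polynomials are orthogonal in $L^2(\varphi)$ with squared norms $j!$. The density of $\bar P_1$ is at least $\varphi/\sqrt{1+t}$. Thus
\[
\chi^2(P_1,\bar P_1)\le\sqrt{1+t}\sum_{j\ge2m}\frac{\Delta_j^2t^j}{j!}\le\sqrt{1+t}\sum_{j\ge2m}(2et)^j\le(6et)^{2m}.
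\]

For the second bound, let $t>0$ be arbitrary and $P_n'=\Nor(0,I_n+t\mathbf 1\mathbf 1^T)$. The laws $P_n$ and $P_n'$ differ only in the direction $\mathbf 1$. The first bound with $nt$ in place of $t$ gives $H^2(P_n,P'_n)\le\min\{2,(6ent)^{2m}\}\le2(6ent)^2$. The covariance of $P_n'$ relative to that of $\bar P_n$ has the eigenvalue $(1+nt)/(1+t)$ once and $1/(1+t)$ with multiplicity $n-1$. Since $u-1-\log u\le(u-1)^2/u$, their Kullback--Leibler divergence is at most $n^2t^2$. The triangle inequality for $H$ finishes the proof.
\end{proof}

Call $(i,s)$ and $(j,s')$ \emph{$R$-equivalent} if some $g\in\cG$ has $g(i)=j$ and $s'_{g(y)}=s_y$ for all $y\in B_R(i)$. Let $N_R(s)$ be the number of ordered pairs $i\ne j$ for which $(i,s)$ and $(j,s)$ are $R$-equivalent. The next bound holds for each arrangement separately, with one prior for all arrangements. It therefore also applies to designed cells, such as special quasi-random structures \citep{Zunger1990}.

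\begin{proposition}\label{prop:core}
Let $\lambda$ be admissible. There are constants $c_1,C$ with the following property. Suppose that $\theta^0,\theta\in\Theta(\lambda)$, that $\theta$ is a $\tau$-perturbation of $\theta^0$, and that $R\ge0$ and an integer $m\ge1$ satisfy
\begin{equation}\label{eq:budget}
m\tau\le c_1w(R)^{-2}.
\end{equation}
Then there is a probability measure $\pi$ on $\cM$ such that, for every $s$,
\begin{equation}\label{eq:core}
H^2\Big(\int\Nor(\mu(s),\Sigma_\theta(s))\,d\pi(\mu),\ \Nor(0,\Sigma_{\theta^0}(s))\Big)\le p(C\tau)^{2m}+C\tau^2N_R(s).
\end{equation}
\end{proposition}
\begin{proof}
Set $c_1=\min\{\tau_0,A^2/(64C_1^2)\}$ and take $T$ from Lemma~\ref{lem:factor}. Give each $R$-equivalence class an independent label drawn from $\nu_m$, and let $Z_i(s)$ be the label of the class of $(i,s)$. Let $\pi$ be the law of the function
\[
\mu(s)=\sqrt\tau\,T(s)Z(s).
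\]

We first check that $\mu\in\cM$ for every choice of labels. We have $Z_i(s\circ g)=Z_{g(i)}(s)$, which gives \eqref{eq:equiv}. Also $|\mu_i|\le2C_1\sqrt{m\tau}\le A$. Write $T=\sum_nT_n$ with ranges $\rho_n$ and $\sum_nw(\rho_n)|T_n|\le2C_1$, and suppose that $s=s'$ on $B_r(i)$. If $\rho_n+R\le r$, then $(T_nZ)_i$ is the same at $s$ and $s'$. Otherwise $w(r)\le w(\rho_n)w(R)$. Hence
\[
|\mu_i(s)-\mu_i(s')|\le4\sqrt{m\tau}\sum_{n:\,\rho_n+R>r}|T_n|\le8C_1\sqrt{m\tau}\,\frac{w(R)}{w(r)}\le\frac A{w(r)}.
\]

Now fix $s$ and put $\sigma=1/(2C_1)$, so that $\sigma^2TT^T\preceq I/4\preceq\Sigma_\theta$. We pass part of the noise through the same filter as the labels. The mixture in \eqref{eq:core} is the law of
\[
T(\sqrt\tau Z+\sigma W)+\xi',\qquad W\sim\Nor(0,I),\quad\xi'\sim\Nor(0,\Sigma_\theta-\sigma^2TT^T),
\]
with $Z,W,\xi'$ independent. If $\sqrt\tau Z+\sigma W$ is replaced by an $\Nor(0,(\tau+\sigma^2)I)$ vector, the result is centered Gaussian with covariance $\Sigma_\theta+\tau TT^T=\Sigma_{\theta^0}$. So it suffices to bound the Hellinger distance between these two inputs.

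Both inputs are products over the groups of atoms that are $R$-equivalent under $s$. Apply Lemma~\ref{lem:hell} with $t=\tau/\sigma^2$. A group of one atom contributes at most $(C\tau)^{2m}$, and a group of $n\ge2$ atoms contributes at most $Cn(n-1)\tau^2$. Summing gives \eqref{eq:core}.
\end{proof}

It remains to count equivalent environments. Nearby atoms need separate treatment, because their environments can be mirror images of each other.

\begin{lemma}\label{lem:collide}
(i) In a bulk cell, $\E N_R\le1$ for $R=r_p+C_2$ and a suitable constant $C_2$.\\
(ii) In a needle cell, $\E N_R\le C(p^2e^{-hR}+pRe^{-hR/2})$ for $1\le R=O(\log p)$.
\end{lemma}
\begin{proof}
Fix $i\ne j$ and $g\in\cG$ with $g(i)=j$, and put $B=B_R(i)$. Consider the event that $s_{g(y)}=s_y$ for all $y\in B$. If $d(i,j)>2R$, then $B$ and $g(B)$ are disjoint and its probability is $q^{-|B|}$.

If $d(i,j)\le2R$, let $f$ be the number of atoms of $B$ fixed by $g$. Form the graph with an edge $\{y,g(y)\}$ for each remaining $y\in B$. It has at least $|B|-f$ vertices, and each component has at least two. The event requires $s$ to be constant on components, so its probability is at most $q^{-(|B|-f)/2}$. In a needle cell $f\le4$. In a bulk cell, the fixed atoms of $B$ lie on the plane bisecting $i$ and $j$, so $f\le CR^2$.

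Summing over $i,j,g$ and using \eqref{eq:needle} gives (ii). In a bulk cell, \eqref{eq:bulk} gives
\[
\E N_R\le Cp^2q^{-(vR^3-CR^2)}+CpR^3q^{-(vR^3-CR^2)/2}.
\]
For large $C_2$ we have $vR^3-CR^2\ge vr_p^3+r_p^2$. Since $q^{vr_p^3}=p^2$, the right side tends to zero.
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any of S1--S3. Let $\lambda$ be admissible and $\eta>0$. There is $c>0$ such that the following holds with $\tau=c\delta_p$. Whenever $\theta^0,\theta\in\Theta(\lambda)$ and $\theta$ is a $\tau$-perturbation of $\theta^0$, some probability measure $\pi$ on $\cM$ satisfies
\[
\mathrm{TV}\Big(\int P_{\theta,\mu}\,d\pi(\mu),\ P_{\theta^0,0}\Big)\le\eta.
\]
\end{theorem}
\begin{proof}
The two laws have the same marginal for $s$, so their squared Hellinger distance is the average of the conditional ones. In S3 with $4\gamma\ge h$, we have $\delta_p=p^{-1/2}$ and take $\mu=0$. The conditional Kullback--Leibler divergence is then at most $Cp\|K_\theta-K_{\theta^0}\|_2^2\le Cc^2$, which suffices.

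In the other cases, take $m=\lceil\log p/\log(1/\delta_p)\rceil$. For small $c$, the first term of \eqref{eq:core} is at most $p\delta_p^{2m}\le1/p$.

In S1 and S2, take $R=r_p+C_2$. We have $m\asymp r_p^2$ in S1 and $m\asymp\log p/\log\log p$ in S2. In both, $m\delta_p\asymp w(R)^{-2}$, so \eqref{eq:budget} holds for small $c$. Also $\tau^2\E N_R\to0$ by Lemma~\ref{lem:collide}(i).

In S3 with $4\gamma<h$, take $R=2\log p/(4\gamma+h)$. Then $m$ is bounded, $w(R)^{-2}=\delta_p$ and $p^2e^{-hR}=\delta_p^{-2}$. Again \eqref{eq:budget} holds for small $c$, and Lemma~\ref{lem:collide}(ii) gives $\tau^2\E N_R\le Cc^2$.

In each case, Proposition~\ref{prop:core} gives $H^2\le\eta^2$ once $c$ is small enough.
\end{proof}

\section{Estimators and convergence analysis}\label{sec:upper}

We estimate one coefficient $\beta=\beta_{ab}$ at a time. Say that atom $i$ has \emph{kind} $(a,b)$ if $s_i=a$ and all its neighbors have type $b$. This has probability at least $q^{-13}$, so using only such atoms affects constants but not rates. Put $y_i=\sum_{j\in\cN_i}x_j$ and $\xi=x-\mu(s)$. At an atom of kind $(a,b)$,
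\begin{equation}\label{eq:resid}
\xi_i-\beta\sum_{j\in\cN_i}\xi_j=(K_\theta\xi)_i/k_a.
\end{equation}
Given $s$, this residual is uncorrelated with every $\xi_j$, $j\ne i$, because $\Cov(K_\theta\xi,\xi\mid s)=I$.

\subsection{Regression on atoms with identical environments}

Suppose that $n$ pairs $(i_l,i'_l)$ of atoms of kind $(a,b)$ have been selected using $s$ alone. Call them \emph{separated} if the $2n$ atoms are at mutual distances greater than 2. Define
\begin{equation}\label{eq:twin}
U_l=x_{i_l}-x_{i'_l},\qquad Y_l=y_{i_l}-y_{i'_l},\qquad\hat\beta=U^TY/\|Y\|_2^2.
\end{equation}
This applies the coding idea of \citet{Besag1974} to differences.

\begin{lemma}\label{lem:reg}
Let $\theta\in\Theta(\lambda)$ and $\eta>0$, and condition on $s$. Suppose that the pairs are separated and that all $U_l,Y_l$ have means at most $\omega$ in absolute value. Then $|\hat\beta-\beta|\le C(\omega^2+n^{-1/2})$ with probability at least $1-\eta$.
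\end{lemma}
\begin{proof}
Write $Y=u+\zeta$ and $U-\beta Y=u'+e$, where $u,u'$ are the mean vectors. The entries of $\zeta$ are signed sums of between 2 and 24 coordinates of $\xi$, over disjoint sets. Hence $I/2\preceq\Cov(\zeta)\preceq CI$. No selected atom neighbors another, so \eqref{eq:resid} shows that $e$ is independent of $\zeta$ and that $\Cov(e)=(2/k_a)I$. Therefore
\[
\E\,|(u'+e)^T(u+\zeta)|\le C(n\omega^2+\sqrt n\,\omega+\sqrt n)\le C(n\omega^2+\sqrt n).
\]
The density of $Y$ is at most 1, and a ball of radius $\sqrt{cn}$ in $\R^n$ has volume at most $(Cc)^{n/2}$. So $\|Y\|_2^2\ge cn$ with probability at least $1-\eta/2$ for small $c$. Since $\hat\beta-\beta=(u'+e)^TY/\|Y\|_2^2$, Markov's inequality completes the proof.
\end{proof}

Call $i$ and $i+t$, with $t\in\Gamma$, \emph{$R$-twins} if $s_{j+t}=s_j$ for all $j\in B_R(i)$. For $R\ge1$, conditions \eqref{eq:equiv} and \eqref{eq:near} give $|\mu_j-\mu_{j+t}|\le A/w(R-1)$ for $j\in B_1(i)$. Thus pairs of $R$-twins satisfy the assumption on the means with
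\begin{equation}\label{eq:omega}
\omega=C/w(R).
\end{equation}

\begin{lemma}\label{lem:count}
Let $O\subset V$ be a translation orbit, let $1\le R=O(\log p)$, and put $Q=q^{|B_R(i)|}$ for $i\in O$. If $Q\ge p$, then with probability at least $1-CR^6Q/p^2$ there are at least $cp^2/Q$ separated pairs of $R$-twins of kind $(a,b)$.
\end{lemma}
\begin{proof}
Choose $I_1,I_2\subset O$, each with at least $cp$ atoms at mutual distances greater than 2, such that $d(I_1,I_2)\ge cL>2R$. The \emph{pattern} at $i\in O$ is the restriction of $s$ to $B_R(i)$, translated to a fixed ball. At least $q^{-13}Q$ of the $Q$ patterns have kind $(a,b)$. Let $n$ be the number of these that occur in both $I_1$ and $I_2$. They provide $n$ separated pairs of twins.

If $d(i,j)\le2R$, then $|B_R(j)\setminus B_R(i)|\ge c\,d(i,j)-C$. In a needle cell this follows by counting layers. In a bulk cell, take the ray from $i$ through $j$, at distances from $i$ between $R+1$ and $R+d(i,j)-1$. Each of its points is at distance less than 1 from an atom, and these atoms lie in $B_R(j)\setminus B_R(i)$.

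Let $X$ count the occurrences of a fixed pattern in $I_1$, so $cp/Q\le\E X\le1$. The pattern occurs at both $i$ and $j$ with probability at most $Q^{-1}q^{-|B_R(j)\setminus B_R(i)|}$. Summing separately over disjoint and overlapping balls gives $\E X^2\le(\E X)^2+C\,\E X$. Hence $P(X>0)\ge(\E X)^2/\E X^2\ge cp/Q$. The same holds independently in $I_2$, so $\E n\ge cp^2/Q$.

For each pattern counted by $n$, mark one ball carrying it in each of $I_1,I_2$. Resampling one type lowers $n$ by at most the number of marked balls containing that atom. These numbers are at most $CR^3$ and sum to at most $CR^3n$. The Efron--Stein inequality gives $\Var\,n\le CR^6\E n$, and Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{A moment correction and the minimax rates}

Under power-law decay, the bias $\omega^2$ in Lemma~\ref{lem:reg} can be reduced by using high moments. We need a version of the upper bound of \citet{Kotekal2024} in which the bound on the means shrinks.

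\begin{lemma}\label{lem:moment}
Let $X_l\sim\Nor(u_l,\sigma^2)$, $l=1,\dots,n$, be independent, with $|u_l|\le\omega\le1$ and $\sigma^2\le z_0$, where $\omega$ and $z_0$ are known. For each integer $m\ge1$, some estimator satisfies $|\hat\sigma^2-\sigma^2|\le3e\omega^2/m$ with probability at least $1-(Cm/\omega^2)^mn^{-1/2}$, where $C$ depends only on $z_0$.
\end{lemma}
\begin{proof}
For $0\le z\le z_0$, let
\[
F(z)=\frac1n\sum_{l=1}^n\sum_{j=0}^m\binom{2m}{2j}(2j-1)!!\,(-z)^jX_l^{2m-2j}.
\]
The inner sum is the coefficient of $t^{2m}/(2m)!$ in $\exp(tX_l-zt^2/2)$. So for $z\le\sigma^2$ and $W\sim\Nor(0,1)$,
\[
\E F(z)=\frac1n\sum_l\E\big(u_l+\sqrt{\sigma^2-z}\,W\big)^{2m}\ge(2m-1)!!\,(\sigma^2-z)^m,
\]
and $\E F(\sigma^2)\le\omega^{2m}$. The standard deviation of $X_l^{2m-2j}$ is at most $(Cm)^{m-j}$, and $(2j-1)!!\le(2m)^j$. Hence $\E\sup_z|F(z)-\E F(z)|\le(Cm)^mn^{-1/2}$. By Markov's inequality, the supremum is at most $\omega^{2m}$ with the stated probability.

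Let $\hat\sigma^2$ be the smallest $z\in[0,z_0]$ with $F(z)\le2\omega^{2m}$, or $z_0$ if there is none. On the above event, $\hat\sigma^2\le\sigma^2$ and $(2m-1)!!\,(\sigma^2-\hat\sigma^2)^m\le3\omega^{2m}$. The claim follows from $(2m-1)!!\ge(m/e)^m$.
\end{proof}

The preceding results combine to give the main theorem.

\begin{theorem}\label{thm:main}
Fix $q\ge2$, $A>0$, $0<\lambda<1/12$ and any of the three crystals, and let $\Theta=\Theta(\lambda)$.\\
(i) For bulk cells and $w(r)=e^{\gamma r}$,
\[
c\,r_p^{-2}e^{-2\gamma r_p}\le\varepsilon_p(\Theta)\le Ce^{-2\gamma r_p}.
\]
(ii) For bulk cells and $w(r)=(1+r)^\alpha$,
\[
\varepsilon_p(\Theta)\asymp(\log p)^{-1-2\alpha/3}\log\log p.
\]
(iii) For needle cells and $w(r)=e^{\gamma r}$,
\[
\varepsilon_p(\Theta)\asymp p^{-\min\{1/2,\;4\gamma/(4\gamma+h)\}}.
\]
If $\lambda$ is admissible, the same bounds hold for every fixed $\Theta\subset\Theta(\lambda)$ with nonempty interior.
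\end{theorem}
\begin{proof}
We begin with the lower bounds. Every $\Theta(\lambda)$ contains a set of the same form with an admissible value, so it is enough to prove the last statement. Let $\theta^0$ be an interior point of $\Theta$, and take $\tau$ from Theorem~\ref{thm:lower} with $\eta=1/8$. The two $\tau$-perturbations with $J_{ab}=J^0_{ab}\pm c_0\tau$ lie in $\Theta$, and their coefficients differ by at least $c_0\tau$. The two corresponding mixtures are within total variation distance $1/4$. Under one of them, any estimator errs by at least $c_0\tau/2$ with probability at least $3/8$. The same is then true for some $\mu$ in the support of the prior. Thus $\varepsilon_p(\Theta)\ge c\delta_p$.

For the upper bounds, it suffices to estimate each coefficient with failure probability at most $1/(4q^2)$.

For (i), take $R=r_p-C_3$ with $C_3$ large. By \eqref{eq:bulk}, $p\le Q\le p^2q^{-r_p^2}$. Lemma~\ref{lem:count} provides at least $cq^{r_p^2}$ pairs with probability tending to one. Lemma~\ref{lem:reg} and \eqref{eq:omega} then give error at most $C(e^{-2\gamma R}+q^{-r_p^2/2})\le Ce^{-2\gamma r_p}$.

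For (iii), take $R=\max\{2/(4\gamma+h),1/h\}\log p+C_3$, with $C_3$ large enough that $Q\ge p$. By \eqref{eq:needle}, $p^2/Q$ grows as a power of $p$. The same two lemmas give error at most $C(e^{-2\gamma R}+e^{hR/2}/p)\le C\delta_p$.

For (ii), take $R=r_p/3$, so that $Q=p^{2/27+o(1)}$. Choose $cp^{2/3}$ atoms of one orbit at mutual distances at least $p^{1/9}$. Their patterns are independent. Put $n=\lfloor\sqrt p\rfloor$. With probability tending to one, at least $2n$ of these atoms carry the single pattern with $a$ at the center and $b$ elsewhere. Condition on such an $s$, pair up $2n$ of them, and form $U,Y$ as in \eqref{eq:twin}. Let $\sigma_0^2,\sigma_+^2,\sigma_-^2$ be the variances of $Y_1$, $U_1+Y_1$ and $U_1-Y_1$. They lie in $[1/2,C]$. By \eqref{eq:resid}, $U_1-\beta Y_1$ is uncorrelated with $Y_1$, so
\begin{equation}\label{eq:polar}
\beta=(\sigma_+^2-\sigma_-^2)/(4\sigma_0^2).
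\end{equation}

Let $X$ be one of $Y$, $U+Y$, $U-Y$, and let $\sigma^2$ be the corresponding variance. In \eqref{eq:walk}, the walks with at least $r$ steps contribute at most $C(12\lambda)^r$ to an entry. This has two consequences. The covariance matrices of $\xi$ on the unit balls around the selected atoms agree up to $C(12\lambda)^R$, since the patterns agree. Also, covariances between different such balls are at most $C(12\lambda)^{p^{1/9}}$. Hence
\[
\|\Cov(X)-\sigma^2I\|_2\le\vartheta:=C(12\lambda)^R.
\]
We may therefore write $X=\E X+\zeta'+\sqrt{\sigma^2-\vartheta}\,W$, where $W\sim\Nor(0,I)$ and $\zeta'$ is an independent centered Gaussian vector with variances at most $2\vartheta$. As $\vartheta$ is smaller than any power of $1/\log p$, we have $\max_l|\zeta_l'|\le1/w(R)$ with probability tending to one.

Condition on such a $\zeta'$. By \eqref{eq:omega}, Lemma~\ref{lem:moment} applies with $\omega=C/w(R)\asymp(\log p)^{-\alpha/3}$. Take $m=\lfloor c\log p/\log\log p\rfloor$ with $c$ small, so that the failure probability tends to zero. Each of the three variances is then estimated within $\vartheta+C\omega^2/m\le C\delta_p$. Substituting in \eqref{eq:polar} proves (ii).
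\end{proof}

\subsection{Strong interactions and a transition in the rate}

The filter in Lemma~\ref{lem:factor} is nearsighted because the correlations decay fast enough. If they decay more slowly than the sensitivity of the mean, a distant moment can serve as an instrumental variable. Distant nodes are also used as instruments by \citet{Bramoulle2009}. Here the distance must grow with $p$.

\begin{theorem}\label{thm:transition}
Consider bulk cells and $w(r)=e^{\gamma r}$.\\
(i) If $\lambda<\lambda_\gamma$ and $\Theta\subset\Theta(\lambda)$ is fixed with nonempty interior, then $\log\varepsilon_p(\Theta)=-2\gamma r_p+O(\log\log p)$.\\
(ii) If $\lambda_\gamma<\lambda<\lambda'<1/12$ and $\Theta=\{\theta\in\Theta(\lambda'):\beta_{ab}\ge\lambda\text{ for all }a,b\}$, then $\varepsilon_p(\Theta)\le p^{-c}$ for some $c>0$.
\end{theorem}
\begin{proof}
Part (i) follows from Theorem~\ref{thm:main}, since $\lambda$ is admissible.

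For (ii), we first find a direction of slow decay. Take $\lambda_1\in(\lambda_\gamma,\lambda)$. It is not admissible, so for some $i_0\in\Lambda$ there are infinitely many $j$ with
\[
G_{\lambda_1}(i_0,j)\,e^{\gamma\|j-i_0\|_2}\ge\|j-i_0\|_2^{-4}.
\]
We have $G_\lambda(i_0,j)\ge(\lambda/\lambda_1)^{\|j-i_0\|_2}G_{\lambda_1}(i_0,j)$, and every atom is a bounded number of steps from $i_0+\Gamma$. So for some $\epsilon\in(0,\gamma)$ there are arbitrarily long $t_0\in\Gamma$ with $G_\lambda(i_0,i_0+t_0)\ge e^{-(\gamma-2\epsilon)\|t_0\|_2}$. Cutting walks at their first visit to $j$ gives
\[
G_\lambda(i,j')\ge\frac{G_\lambda(i,j)G_\lambda(j,j')}{G_\lambda(j,j)}\ge(1-12\lambda)G_\lambda(i,j)G_\lambda(j,j').
\]
Fix $t_0$ so long that $(1-12\lambda)e^{\epsilon\|t_0\|_2}\ge1$. Then every positive integer multiple $t$ of $t_0$ satisfies
\begin{equation}\label{eq:slow}
G_\lambda(i_0,i_0+t)\ge e^{-(\gamma-\epsilon)\|t\|_2}.
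\end{equation}

Choose such a $t$ with $\|t\|_2=\log p/(2\gamma)+O(1)$. Let $O$ be the translation orbit of $i_0$ in $V$, and let $\chi_i$ indicate that $i$ has kind $(a,b)$. Define the unconditional covariances
\[
C_x=\Cov(\chi_ix_i,x_{i+t}),\qquad C_y=\Cov(\chi_iy_i,x_{i+t}).
\]
By \eqref{eq:equiv}, they do not depend on $i\in O$. Each is the average of a conditional covariance given $s$, plus a covariance of conditional means.

We next bound the contribution of the means. Let $F=\chi_i\mu_j$ with $j\in B_1(i)$, and let $F'=\mu_{i+t}$. Write $F-\E F=\sum_{n\ge0}\Delta_n$, where $\Delta_n$ are the martingale increments obtained by revealing the types in $B_n(i)$. Define $\Delta'_l$ in the same way for $F'$ and $B_l(i+t)$. By \eqref{eq:near}, $|\Delta_n|\le Ce^{-\gamma n}$ and $|\Delta_l'|\le Ce^{-\gamma l}$. These centered variables are independent when $n+l<\|t\|_2$. Hence
\[
|\Cov(F,F')|\le C\sum_{n+l\ge\|t\|_2}e^{-\gamma(n+l)}\le Cp^{-1/2}\log p.
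\]
For the conditional covariances, \eqref{eq:resid} gives $\chi_i\Sigma_{i,i+t}=\beta\chi_i\sum_{j\in\cN_i}\Sigma_{j,i+t}$. All terms of \eqref{eq:walk} are positive, and distinct walks from $i_0$ in $\Lambda$ project to distinct walks in a large bulk cell. So $\Sigma_{i,i+t}\ge G_\lambda(i_0,i_0+t)/2$. Together with \eqref{eq:slow} and $\E\chi_i=q^{-13}$, this yields
\begin{equation}\label{eq:iv}
|C_x-\beta C_y|\le Cp^{-1/2}\log p,\qquad C_y\ge cp^{-1/2+\epsilon/(2\gamma)}.
\end{equation}

Finally, let $\hat C_x,\hat C_y$ be the sample covariances over $i\in O$. They are built from sums of the forms $x^TM(s)x$ and $u(s)^Tx$. Here $M$ and $u$ have bounded entries, and $M$ has boundedly many nonzero entries in each row and column. Given $s$, each sum has variance $O(p)$ and mean $\mu^TM\mu+\mathrm{tr}(M\Sigma_\theta)$ or $u^T\mu$. Changing one type alters $O(1)$ entries of $M$, $u$ and $K_\theta$. It therefore alters $\Sigma_\theta$ by a matrix of bounded rank and norm. By \eqref{eq:near}, it alters $\mu$ by $O(1)$ in the $\ell_1$ norm. So the conditional mean changes by $O(1)$, and its variance is $O(p)$ by the Efron--Stein inequality.

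It follows that $\hat C_x-C_x$ and $\hat C_y-C_y$ are $O_P(p^{-1/2})$, uniformly in $\theta$ and $\mu$. By \eqref{eq:iv}, the estimator $\hat C_x/\hat C_y$ has error $O_P(p^{-\epsilon/(2\gamma)}\log p)$.
\end{proof}

In particular, consider a small neighborhood of a parameter with $k_a=3/2$ and $\beta_{ab}=\beta$ for all $a,b$. The rate there is slower than every power of $p$ if $0\le\beta<\lambda_\gamma$, and polynomial if $\lambda_\gamma<\beta<1/12$. For fcc, Lemma~\ref{lem:critical} gives the threshold explicitly.

\section{Application to HEAs}\label{sec:app}

For NiCrCoFe, \citet{Liu2021} report coefficients that are mostly negative for pairs containing Cr and mostly positive otherwise. In a large cell, any such sign pattern can be imitated at size $\delta_p$ by an alloy whose moments are independent given the atom types.

\begin{corollary}\label{cor:signs}
Consider any of S1--S3. Fix $\eta>0$, $0<\lambda<1/12$ and symmetric signs $\varsigma_{ab}\in\{-1,1\}$. There is $c>0$ such that the parameter $\theta^0$ with $k_a^0=1$ and $\beta^0_{ab}=\varsigma_{ab}\,c\delta_p$ has the following properties.\\
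(i) For every event $\mathcal E$, there are $\mu\in\cM$ and $\theta\in\Theta(\lambda)$ with $J=0$ such that $P_{\theta,\mu}(\mathcal E)\ge P_{\theta^0,0}(\mathcal E)-\eta$.\\
(ii) Every confidence interval for $\beta_{ab}$ with coverage at least $1-\eta$ over $\Theta(\lambda)\times\cM$ has length at least $c\delta_p$ with $P_{\theta^0,0}$-probability at least $1-3\eta$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with an admissible value at most $\lambda$, and set $J^0_{ab}=\varsigma_{ab}c_0\tau$. The parameter with $k_a=1+\tau$ and $J=0$ is a $\tau$-perturbation of $\theta^0$. Averaging over the prior gives (i). By (i), under $P_{\theta^0,0}$ the interval misses 0 with probability at most $2\eta$. It misses $\beta^0_{ab}$ with probability at most $\eta$, which gives (ii).
\end{proof}

In bulk cells, $\delta_p$ is far larger than $p^{-1/2}$. An analysis under the centered model can therefore find highly significant interactions where there are none. Model checks do not remove this risk, since $\mathcal E$ may include the event that all checks are passed. Part (ii) shows that protection against nearsighted means has this cost even when the centered model is exactly true.

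Inverting Theorem~\ref{thm:main}(i), the size of a bulk cell needed for error $\delta\to0$ satisfies
\[
\log p=(1+o(1))\,\frac{v\log q}{16\gamma^3}\,\log^3(1/\delta).
\]
This is proportional to $\log q$, the mixing entropy per atom. For $q=4$, the radius $r_p$ is about $1.19$ bond lengths at $p=10^3$, $1.50$ at $p=10^6$ and $2.38$ at $p=10^{24}$. Lengthening the needle cells of \citet{Liu2021} is asymptotically much better. For $q=4$ they allow the rate $p^{-1/2}$ exactly when $\gamma\ge h/4\approx1.70$.

The obstruction is the lack of repeated environments, and it can be removed by design. Define a \emph{doubled cell} as follows. In a bulk cell with $L$ even, let $t$ be $L/2$ times a basis vector of $\Gamma$. In a needle cell with $L$ a multiple of 24, let $t=(0,0,L\ell/2)$. Then draw one independent uniform type for each pair $\{i,i+t\}$.

\begin{proposition}\label{prop:double}
The estimator \eqref{eq:twin}, with suitable pairs, has error $O_P(p^{-1/2})$ uniformly over $\theta\in\Theta(\lambda)$ and $\mu$ in each of the following cases:\\
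(i) the types are independent and uniform, and $\mu_i$ is a function of $s_i$ common to all atoms;\\
(ii) the cell is doubled, and $\mu$ is any map satisfying \eqref{eq:equiv}.
\end{proposition}
\begin{proof}
In case (i), choose $cp$ atoms of one orbit at mutual distances greater than 2. In case (ii), choose $cp$ separated pairs $(i,i+t)$. Each chosen atom or pair has kind $(a,b)$ independently with probability at least $q^{-13}$. In case (i), pair up the atoms of this kind. In both cases we obtain $n\ge cp$ separated pairs with probability tending to one. The conditional means of $U_l$ and $Y_l$ vanish, in case (ii) because $\mu_{j+t}=\mu_j$ for all $j$. Lemma~\ref{lem:reg} applies with $\omega=0$.
\end{proof}

Case (ii) presupposes that the Gaussian term is a real fluctuation, so that the two halves of the cell can have different moments. A deterministic calculation that preserves the period of the arrangement would not provide this.

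\section{Discussion}\label{sec:disc}

We have measured how far single-sample inference under graph constraints can be extended beyond type-dependent means. For random bulk cells, exponential nearsightedness allows consistency but no uniform polynomial rate. A polynomial rate returns if all interactions exceed $\lambda_\gamma$, if the cell is a needle, or if the arrangement is repeated.

The results are asymptotic and assume $|\beta_{ab}|\le\lambda<1/12$. They make no numerical statement about the 24-atom fits of \citet{Liu2021}. The least favorable means are irregular, and we do not claim that a particular electronic structure calculation produces them. They show that locality and symmetry alone cannot justify error bars of order $p^{-1/2}$ in a bulk cell.

Two questions remain open. The bounds in S1 differ by the factor $r_p^2\asymp(\log p)^{2/3}$. Also, Theorem~\ref{thm:transition} does not cover the local rate when some coefficient has absolute value at least $\lambda_\gamma$ but not all coefficients exceed $\lambda_\gamma$. This includes strong interactions of mixed sign, where cancellation between walks should matter.

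\end{document}
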